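# On the Price of Rectangularity in Robust Control of Human-in-the-loop Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a queue served by a human operator whose uncertain service time distribution depends on her cognitive state and fidelity level, but not on the queue length. A robust semi-Markov decision process (SMDP) makes this problem tractable by letting nature choose a different distribution at every queue length. We determine the worst-case price of this rectangular relaxation. If every candidate operator can be managed at cost $s$ over all horizons, then the rectangular robust cost is $O(s^2)$, with a constant independent of the cognitive model, the uncertainty sets and the buffer size. The square is attained. It is also optimal among efficient methods, since distinguishing non-rectangular cost $O(s)$ from $\Omega(s^2)$ is NP-hard. For one cognitive state and loads bounded away from zero, the worst-case exponent is $\sqrt2+1/2$ for lognormal service times and $1$ for inverse Gaussian service times.**

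## I. Introduction

Human operators in inspection, search and supervisory control work through queues of tasks, at a speed that depends on their cognitive state and on the care they take [1]–[4]. A decision support system must recommend when to work carefully, hurry, skip or rest before it knows the individual operator. Gupta and Srivastava [1] address this with a robust adaptive SMDP, and show that its value converges to the optimum as the uncertainty sets shrink to a point.

Robustness matters before that limit is reached. As noted in [1], one service time distribution governs all queue lengths. The robust Bellman equation [5], [6] ignores this coupling, because it requires *rectangular* uncertainty, in which nature chooses separately at each state. It therefore guards against an operator who changes with the queue length. We ask how conservative this is, and whether an efficient method can do better.

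For general decision processes the gap is unbounded. For example, a costly state might be reachable only if a shared binary parameter takes different values at two successive steps. Retaining the coupling makes policy evaluation NP-hard [7], and exact optimization can be undecidable [8]. Tractability is known for special couplings [9], [10], and additive guarantees are known in terms of the distance of a set from rectangularity [11]. Static and stagewise adversaries have also been compared for risk measures [12] and inventory models [13]. For queues, robust control is studied in [14] and worst-case fixed distributions in [15]. To our knowledge, no earlier result bounds the gap for controlled queues uniformly over uncertainty sets, or shows that the rectangular relaxation has the best achievable guarantee.

Our analysis builds on the reduction of a queue to an always-backlogged server [4], exponential criteria [16], and drift analysis over frames [17]. Using arrival fluctuations to bound delay from below is also classical; see, e.g., [18]. The new step is an auxiliary game on the cognitive states alone. In that game a fixed operator is a near-optimal strategy for nature, yet its solution controls the queue against every adaptive adversary.

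This work makes three contributions: (i) we prove that rectangularity at most squares the cost, for any number of cognitive states and actions and for arbitrary uncertainty sets, (ii) we give a formula for the rectangular cost with one cognitive state, which yields sharp exponents for the standard service time models, and (iii) we prove that no polynomial-time method improves on the square unless P = NP.

Section II formulates the problem and Section III states the main results. Section IV applies them to service time models, and Section V concludes. The theorems are proved in the Appendix.

## II. Background and Problem Formulation

We use the model of [1] with general cognitive dynamics and with idling always permitted. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Problem Setup

Tasks arrive according to a Poisson process $N_t$, and time is scaled so that its rate is one. An arrival that finds $L\in\mathbb N\cup\{\infty\}$ tasks present is lost. At a decision epoch, the state consists of the queue length $q$ and the cognitive state $x\in\mathcal C$.

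An action $a\in\mathcal A_x$ removes $d(a)\in\{0,1\}$ tasks when it ends, and incurs a quality loss $\ell(x,a)\ge0$. Serving at any fidelity and skipping have $d=1$, while resting and waiting have $d=0$. Only the waiting action $W$ is admissible when $q=0$.

The sojourn time $\tau>0$ and next cognitive state $x'$ are drawn, independently of the arrivals, from a distribution in a nonempty uncertainty set $\mathcal P_{x,a}$. If $A$ tasks arrive during the sojourn, the next queue length is $q'=\min\{q+A,L\}-d(a)$.

### B. Cost Criterion

As in [1], the holding cost of a whole sojourn is charged at its start. The stage cost is

$$k=q\tau+\tau^2/2+\ell(x,a).$$

Let $t_n$ be the decision epochs. For a discount rate $\alpha\in(0,1]$, a policy $\pi$ and a strategy $\nu$ of nature, define

$$J_\alpha(x;\pi,\nu)=\alpha\,\mathbb E\sum_{n\ge0}e^{-\alpha t_n}k_n, \tag{1}$$

starting from $(0,x)$. This measures mean backlog plus quality loss per unit time over a horizon $1/\alpha$. Policies may be randomized and history dependent.

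### C. Fixed and Rectangular Uncertainty

An *operator* is a selection $\mathbf F\in\prod_{x,a}\mathcal P_{x,a}$ that is used at all times and queue lengths. A general strategy $\nu$ may select a new distribution at each epoch, after seeing the history and the action. Define

$$J^{\rm kn}=\sup_{\alpha,x}\sup_{\mathbf F}\inf_\pi J_\alpha,\qquad J^{\rm fix}=\sup_{\alpha,x}\inf_\pi\sup_{\mathbf F}J_\alpha,\qquad J^{\rm rec}=\sup_{\alpha,x}\inf_\pi\sup_\nu J_\alpha .$$

These are the costs that can be guaranteed, for every horizon and initial cognitive state, when the operator is known, fixed but unknown, and chosen rectangularly. The designer cares about $J^{\rm fix}$, while the robust Bellman equation gives $J^{\rm rec}$. Clearly $J^{\rm kn}\le J^{\rm fix}\le J^{\rm rec}$.

Our lower bounds use only strategies that depend on the current state and action. Hence all results also hold if $\nu$ is restricted in this way.

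## III. The Price of Rectangularity

We make the following assumptions.

(A1) The sets $\mathcal C$ and $\mathcal A_x$ are finite.

(A2) Every $\mathcal A_x$ contains $W$, which has $d=\ell=0$ and a fixed duration $\delta\in(0,1]$.

(A3) Every action with $d=0$ lasts at least $\delta$.

The uncertainty sets need not be convex, compact or parametric, and no mixing condition is imposed.

*Theorem 1:* Under A1–A3, if $s\ge\max\{1,J^{\rm kn}\}$, then

$$J^{\rm rec}\le Cs^2 .$$

The bound is achieved by a policy for which the quality loss contributes at most $Cs$ to (1).

*Proof:* See Appendix A. ∎

In particular, the three costs are finite or infinite together.

The next result identifies what causes a gap. Call a model *simple* if $L=\infty$, there is one cognitive state, and the only action besides $W$ is a service with $\ell=0$. Let its uncertainty set $\mathcal P$ consist of distributions $F$ with mean $\rho_F<1$ and second moment $v_F$. Define

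$$\varepsilon=\inf_F(1-\rho_F),\qquad S=1+\sup_F\frac{v_F}{1-\rho_F},$$

$$G=\inf\Big\{y\ge S:\ \sup_F\mathbb E_F(\tau-y)_+^2\le\varepsilon y\Big\}.$$

Here $S$ is the worst-case Pollaczek–Khinchine scale. In contrast, $G$ pairs the tail of one distribution with the spare capacity of another.

*Theorem 2:* For a simple model with $S<\infty$,

$$cS\le1+J^{\rm kn}\le1+J^{\rm fix}\le CS,\qquad cG\le1+J^{\rm rec}\le CG\ln(e/\varepsilon).$$

Moreover, $J^{\rm rec}\le CS\sup_F(1-\rho_F)/\varepsilon$.

*Proof:* See Appendix B. ∎

The last bound applies directly to adaptive schemes. In a simple model, once the data determine the spare capacity within a factor of two, rectangularity costs only a constant factor.

Call a model *explicit* if its uncertainty sets are finite, its distributions are finitely supported, and its data are rational.

*Theorem 3:* Let an explicit model satisfying A1–A3 be given, together with an integer $s\ge1$ in unary.

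(i) In time polynomial in the input size and $1/\delta$, one can either certify that $J^{\rm kn}>s$ or construct policies witnessing $J^{\rm rec}\le Cs^2$.

(ii) It is NP-hard to distinguish $J^{\rm fix}\le Cs$ from $J^{\rm kn}\ge cs^2$. This holds with $L=\infty$, $\delta=1/4$, $\ell=0$, and $s$ above any prescribed constant.

*Proof:* See Appendix C. ∎

Consequently, unless P = NP, no polynomial-time algorithm always returns a number between $J^{\rm fix}$ and $f(J^{\rm fix})$ for a nondecreasing $f(s)=o(s^2)$.

## IV. Illustrations for Human Service Time Models

Lognormal and inverse Gaussian distributions are the two standard models named in [1]. They have very different prices.

*Corollary 1:* Consider simple models with $S\le s$ in which all means are at least $1/4$. As $s\to\infty$, the supremum of $J^{\rm rec}$ is

(i) $\Theta(s^2)$ for arbitrary distributions;

(ii) $s^{\sqrt2+1/2+o(1)}$ for lognormal distributions;

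(iii) between $cs$ and $Cs\ln^2s$ for inverse Gaussian distributions.

*Proof:* Since $1/(1-\rho)=1+\rho+\rho^2/(1-\rho)$ and $\rho_F^2\le v_F$,

$$1/\varepsilon\le2S. \tag{2}$$

(i) The upper bound follows from (2) and the last claim of Theorem 2. For the lower bound, let $F_1$ be the point mass at $1-2/s$. Let $F_2$ put mass $1/(4s^3)$ at $s^2$ and the rest at $1/4$. For large $s$ we have $S\le s$ and $\varepsilon=2/s$. If $y<s^2/32$, then $\mathbb E_{F_2}(\tau-y)_+^2\ge s/16>\varepsilon y$. Thus $G\ge s^2/32$.

(ii) The log-variance $\sigma^2$ satisfies $e^{\sigma^2}=v_F/\rho_F^2\le16s$. For $r=1+\sqrt2$,

$$\mathbb E_F(\tau-y)_+^2\le y^{2-r}\,\mathbb E_F\tau^r\le y^{2-r}(16s)^{r(r-1)/2}.$$

With (2), this gives $G\le Cs^{1/(r-1)+r/2}=Cs^{\sqrt2+1/2}$.

Conversely, take one lognormal with mean $1-4/s$ and second moment $2$, and another with mean $1/2$ and $\sigma^2=\ln s$. Then $S\le s$ and $\varepsilon=4/s$. For the second distribution and $y=s^u$,

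$$\mathbb E(\tau-y)_+^2\ge y^2\,\mathbb P(\tau>2y)=s^{2u-(u+1/2)^2/2+o(1)}.$$

This exceeds $\varepsilon y$ for large $s$ whenever $1<u<\sqrt2+1/2$.

(iii) An inverse Gaussian with mean $\rho$ and variance $w$ satisfies

$$\ln\mathbb Ee^{t\tau}=\frac{\rho^2}{w}\Big(1-\sqrt{1-2wt/\rho}\Big)\le2\rho t\qquad\text{for }0\le t\le\frac{\rho}{2w}.$$

Taking $t=1/(8s)$ gives $\mathbb E(\tau-y)_+^2\le Cs^2e^{-y/(8s)}$, so $G\le Cs\ln s$. A single distribution with $S=s$ gives the lower bound. ∎

In (i), nature uses a fast operator who occasionally stalls while the queue is short. After a stall it switches to a steady operator with little spare capacity. No fixed mixture reproduces this effect, since passing to the convex hull of $\mathcal P$ leaves $S$ unchanged.

## V. Conclusions

We determined the worst-case cost of treating a shared service time distribution as rectangular. The robust SMDP at most squares the cost, the square is attained, and improving it is NP-hard. For one cognitive state, the price is governed by the service time tails and the smallest spare capacity.

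The comparison is between guarantees that hold over all horizons and initial cognitive states, rather than at a single discount factor. The hardness result uses general cognitive transitions. We leave open its analogue for birth–death cognitive dynamics, and the price when parameters are also shared across cognitive states.

## Appendix

### A. Proof of Theorem 1

For $\theta\in(0,1]$, set $\beta=\theta+e^\theta-1\in[2\theta,3\theta]$ and $\kappa=2e^3\theta^2$. For $U:\mathcal C\to[0,\infty)$, define

$$(T_\theta U)(x)=\min_{a\in\mathcal A_x}\sup_{F\in\mathcal P_{x,a}}\mathbb E_F\Big[\beta\!\int_0^\tau\! e^{-\theta u}du+\kappa(\tau^2+\ell)+e^{-\theta(\tau+d)}U(x')\Big]. \tag{3}$$

This game has no queue, and it discounts both elapsed time and completed tasks. The action $W$ keeps the minimum finite. Since $\tau+d\ge\delta$, the map $T_\theta$ is a monotone contraction with modulus $e^{-\theta\delta}$. Let $U_\theta$ be its fixed point.

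Lemma 1 bounds $U_\theta$ using fixed operators only. Lemma 2 converts such bounds into drift against every strategy of nature.

*Lemma 1:* There are absolute constants $C_1,c_1>0$ such that, if $s\ge\max\{1,J^{\rm kn}\}$ and $L\ge1/\theta$, then

(i) $U_\theta\le1+C_1\theta s$;

(ii) $U_\theta\le1-2\theta s$ whenever $\theta\le c_1/s^2$.

*Proof:* Fix $\eta>0$. For each $(x,a)$, choose $F_{x,a}$ for which the expectation in (3), with $U=U_\theta$, is at least $U_\theta(x)-\eta$. These choices form an operator $\mathbf F$. Fix $x$ and a policy $\pi$ with $J_\theta(x;\pi,\mathbf F)\le2s$. Let $Q_t$ be the resulting queue length and $D_t$ the number of tasks completed by time $t$.

Condition on the entire arrival path $N$. Because $\mathbf F$ is fixed, $(\tau_n,x_{n+1})$ still has distribution $F_{x_n,a_n}$ given the past and the action. We may therefore iterate the inequalities defining $\mathbf F$, with weights $e^{-\theta(t_n+D_{t_n})}\le e^{-n\theta\delta}$. Writing $\eta'=\eta/(1-e^{-\theta\delta})$, we obtain

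$$U_\theta(x)-\eta'\le\mathbb E\Big[\beta\!\int_0^\infty\! e^{-\theta(t+D_t)}dt+\kappa\sum_ne^{-\theta t_n}(\tau_n^2+\ell_n)\,\Big|\,N\Big].$$

Use $e^{-\theta D_t}\le e^{-\theta N_t}+\theta(N_t-D_t)$. The right side is then at most $Z+\Gamma$, where

$$Z=\beta\int_0^\infty e^{-\theta(t+N_t)}dt,\qquad\Gamma\ge0,$$

$$\mathbb E\Gamma\le\beta\theta\,\mathbb E\!\int_0^\infty\! e^{-\theta t}(N_t-D_t)dt+\frac{4\kappa s}\theta .$$

The difference $N_t-D_t$ is $Q_t$ plus the number of lost tasks. By the choice of $\pi$, $\mathbb E\int e^{-\theta t}Q_tdt\le2s/\theta$. Losses occur at rate $\mathbf 1\{Q_t=L\}\le Q_t/L$, so they add at most $(\theta L)^{-1}2s/\theta\le2s/\theta$ to the expected integral. Hence $\mathbb E\Gamma\le C\theta s$. Letting $\eta\to0$ gives

$$\mathbb E\big(U_\theta(x)-Z\big)_+\le C\theta s. \tag{4}$$

It remains to study $Z$. Put $b=1-e^{-\theta}$, $X_t=e^{-\theta(t+N_t)}$ and $I=\int_0^\infty X_{t-}\,d(N_t-t)$. Integrating $dX_t=-\theta X_tdt-bX_{t-}dN_t$ gives

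$$Z=\frac{\beta}{\theta+b}(1-bI),\qquad1\le\mathbb EZ\le e^\theta\le1+2\theta .$$

Together with (4), this proves (i).

Next, $\mathbb EI^2=\int\mathbb EX_t^2dt\ge1/(4\theta)$. The Burkholder–Davis–Gundy inequality gives

$$\mathbb EI^4\le C\,\mathbb E\Big(\int_0^\infty e^{-2\theta t}dN_t\Big)^2\le C/\theta^2.$$

By Hölder's inequality, $\mathbb E|I|\ge(\mathbb EI^2)^{3/2}(\mathbb EI^4)^{-1/2}\ge c/\sqrt\theta$. Since $b\ge\theta/2$, we get $\mathbb E(\mathbb EZ-Z)_+\ge c\sqrt\theta$. Thus (4) implies

$$\big(\mathbb EZ-U_\theta(x)\big)_+\ge c\sqrt\theta-C\theta s.$$

For small $c_1$ and $\theta\le c_1/s^2$, the right side is at least $4\theta s$. This proves (ii). ∎

Now suppose $0\le U\le2$, and that for each $x$ the supremum in (3) at some action $a(x)$ is at most $U(x)$. Starting from $(q,x)$ with $q\theta\ge5$, a *$\theta$-frame* applies $a(\cdot)$ until one of the following happens.

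- *Ring:* an independent exponential clock of rate $\beta$ rings. The action in progress is then completed.
- *Exit:* the queue length at an epoch is at most $q-3/\theta$.

Nature cannot foresee the clock. The queue is nonempty at every epoch of the frame, so the actions are admissible. Let $\hat q$ be the final queue length, $\Delta=\hat q^2-q^2$, and $p$ the probability of exit. Sums below run over the actions of the frame.

*Lemma 2:* Against every strategy of nature,

$$\mathbb E\Big[\Delta+\sum\ell_n\Big]\le\frac{2q}\theta\big(U(x)-1-p\big),\qquad\mathbb E\sum k_n\le\frac{C_2q}\theta,$$

where $C_2$ is an absolute constant.

*Proof:* Let $w_n=e^{\theta(q_n-q)}$ if action $n$ belongs to the frame, and $w_n=0$ otherwise. Within the frame, $w_n\ge e^{-3}$.

Given $\tau_n$, the clock stays silent with probability $e^{-\beta\tau_n}$, and $\mathbb Ee^{\theta A}=e^{(e^\theta-1)\tau_n}$. Hence the conditional mean of $w_{n+1}$, given the past, $\tau_n$ and $x_{n+1}$, is at most $w_ne^{-\theta(\tau_n+d_n)}$. Iterating the inequality for $U$ gives

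$$\mathbb E\sum w_n\Big[\beta\!\int_0^{\tau_n}\!e^{-\theta u}du+\kappa(\tau_n^2+\ell_n)\Big]\le U(x). \tag{5}$$

On exit, $\Delta\le-6q/\theta+9/\theta^2$, so $\theta\Delta/(2q)\le-2$.

Suppose instead that the clock rings during action $n$. Let $Y$ be $q_n-q$ plus the arrivals of that sojourn before the ring, and let $A'$ count its remaining arrivals. Then $\hat q\le q+Y+A'$ and $\theta Y\ge-3$. Since $z+z^2/5\le e^z-1$ for $z\ge-3$,

$$\frac{\theta\Delta}{2q}\le\theta Y+\frac{\theta Y^2}q+\theta A'+\frac{\theta A'^2}q\le e^{\theta Y}-1+\theta A'+\frac{\theta^2A'^2}5 .$$

Let $E_n$ be the event of a ring during action $n$. Conditionally on the past and $\tau_n$,

$$\mathbb E[e^{\theta Y};E_n]=w_n\beta\int_0^{\tau_n}e^{-\theta u}du,$$

$$\mathbb E[A';E_n]\le\beta\tau_n^2/2,\qquad\mathbb E[A'(A'-1);E_n]\le\tau_n^2 .$$

The terms containing $A'$ therefore contribute at most $2\theta^2\tau_n^2\le\kappa w_n\tau_n^2$. Summing over $n$ and applying (5),

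$$\frac\theta{2q}\mathbb E\Delta+2\theta^2\,\mathbb E\sum\ell_n\le U(x)-(1-p)-2p .$$

Multiplying by $2q/\theta$ gives the first claim.

For the second, $\tau\le\int_0^\tau e^{-\theta u}du+\theta\tau^2/2$, so (5) gives $\mathbb E\sum w_n\tau_n\le C/\theta$. It also gives $\mathbb E\sum(\tau_n^2+\ell_n)\le1/\theta^2\le q/\theta$. Finally, $q_n\le q\max\{1,w_n\}\le e^3qw_n$. ∎

*Proof of Theorem 1:* Put $C_3=C_1+1$, decrease $c_1$ so that $c_1\le1/(2C_3)$, and let $\theta_0=c_1/s^2$. We use Lemma 1 only through the weaker bounds

$$U_\theta\le1+C_3\theta s,\qquad U_{\theta_0}\le1-\theta_0s. \tag{6}$$

If $\alpha>\theta_0$ or $L<1/\theta_0$, waiting forever costs at most $C\min\{1/\alpha,L+1\}\le Cs^2$ and incurs no quality loss.

Otherwise, proceed in frames. If $q<10C_3s$, the frame is a single wait. If not, it is a $\theta$-frame with $U=U_\theta$ and $\theta=\max\{5/q,\theta_0\}$. In this case $C_3\theta s\le1/2$, so Lemma 2 applies.

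Let $\sigma$ be the time until ring or exit, with $\sigma=\delta$ for a wait. In a $\theta$-frame, $1-p=\beta\,\mathbb E\sigma$. There are three cases.

1. For a wait, $\mathbb E\Delta$ and the cost are at most $Cs\delta$.
2. If $\theta=5/q>\theta_0$, then $U_\theta-1-p\le C_3\theta s(1-p)-p/2$ and $q<5s^2/c_1$. Lemma 2 gives
$$\mathbb E\Big[\Delta+\sum\ell_n\Big]\le Cs\,\mathbb E\sigma-\frac{qp}\theta,\qquad\mathbb E\sum k_n\le\frac{C_2qp}\theta+Cs^2\,\mathbb E\sigma .$$
3. If $\theta=\theta_0$, then $\mathbb E[\Delta+\sum\ell_n]\le-2qs$ and $\mathbb E\sum k_n\le C_2qs^2/c_1$.

With $C_4=C_2/c_1$, every frame therefore satisfies, conditionally on its past,

$$\mathbb E\Big[\sum\ell_n+\Delta\Big]\le Cs\,\mathbb E\sigma,\qquad\mathbb E\Big[\sum k_n+C_4s\Delta\Big]\le Cs^2\,\mathbb E\sigma. \tag{7}$$

Let frame $j$ start at time $r_j$. Multiply (7) by $e^{-\alpha r_j}$ and sum over $j$. Each partial sum of $e^{-\alpha r_j}\Delta_j$ is nonnegative, because the weights decrease and the queue starts empty. It thus suffices to prove $\mathbb E\sum_je^{-\alpha r_j}\sigma_j\le2/\alpha$.

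In a $\theta$-frame, let $\sigma'$ be the exit time if the clock never rings. Since $\alpha\le\beta$,

$$\mathbb E\int_0^\sigma e^{-\alpha u}du=\mathbb E\frac{1-e^{-(\alpha+\beta)\sigma'}}{\alpha+\beta}\ge\mathbb E\frac{1-e^{-\beta\sigma'}}{2\beta}=\frac{\mathbb E\sigma}2 .$$

The same lower bound holds for a wait, as $\alpha\delta\le1$. The intervals $[r_j,r_j+\sigma_j)$ are disjoint, which proves the required estimate. ∎

### B. Proof of Theorem 2

We first record two verification bounds. A *round* is a block of actions that starts with a nonempty queue and completes exactly one task.

*Lemma 3:* Let $L=\infty$, let $g>0$, and let all sojourn times have finite second moments.

(i) Fix a strategy of nature that depends only on the state and action. Suppose $|h(q,x)|\le M(1+q)$ for some $M$, and

$$\mathbb E[k+h(q',x')-g\tau]\ge h(q,x) \tag{8}$$

for all admissible actions. Then $\liminf_{\alpha\to0}\inf_\pi J_\alpha\ge g$.

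(ii) Suppose a policy consists of rounds and waits, and let $h(q)\ge0$ with $h(0)=0$. If the conditional expectation of the cost plus the change in $h$ is at most $g$ in each round and at most $g\delta$ in each wait, then $J_\alpha\le3g$.

*Proof:* (i) We have $\mathbb E|(1-e^{-\alpha\tau})h(q',x')|\le\alpha M\,\mathbb E[\tau+2k]$. Hence

$$\mathbb E\big[(1+2\alpha M)k+e^{-\alpha\tau}h(q',x')\big]-h(q,x)\ge(g-\alpha M)\,\mathbb E\tau .$$

Sum with weights $e^{-\alpha t_n}$. The terminal term vanishes by dominated convergence, since $\sup_te^{-\alpha t}N_t$ is integrable and $t_n\to\infty$. As $\sum e^{-\alpha t_n}\tau_n\ge1/\alpha$, we get $(1+2\alpha M)J_\alpha\ge g-2\alpha M$ for small $\alpha$.

(ii) Sum as after (7). The $j$th round starts no earlier than the $j$th arrival, so the expected discounted number of rounds is at most $1/\alpha$. The discounted number of waits is at most $2/(\alpha\delta)$. ∎

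Let $\phi_B(u)=u_+^2-(u-B)_+^2$. This function is convex and nondecreasing, grows linearly, and has derivative at most $2u_+$. It increases to $u_+^2$ as $B\to\infty$.

With one cognitive state, consider $h(q)=\psi(q)+gq$ with $\psi$ nondecreasing. Every wait satisfies (8). For a service at $q\ge1$, (8) becomes

$$q\rho_F+v_F/2+\mathbb E\psi(q+A-1)-\psi(q)\ge g. \tag{9}$$

We will also use the identity $\mathbb E(A-1)^2=v_F+1-\rho_F$.

*Lemma 4:* Consider finitely many distributions with $1-\bar\varepsilon\le\rho_F\le1$ and $0<\bar v\le v_F<\infty$, where $0<\bar\varepsilon\le1/2$. For large $B$, all of them satisfy (9) with $\psi=\phi_B/(8\bar\varepsilon)$ and $g=\bar v/(16\bar\varepsilon)$.

*Proof:* By convexity, the left side of (9) is at least $q/2-q/4$. This suffices for $q\ge4g$. For each of the finitely many other $q$, its limit as $B\to\infty$ is at least $q/4+\bar v/(8\bar\varepsilon)>g$. ∎

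*Proof of Theorem 2:* Write $\varepsilon_F=1-\rho_F$.

*Fixed operators.* If $\rho_F\ge1/2$, apply Lemma 4 to $F$. Otherwise, take $\psi=0$ and $g=v_F/2$ in (9). Lemma 3(i) then gives $J^{\rm kn}\ge(S-1)/16$.

For the upper bound, serve whenever $q\ge1$ and take $h=q^2/(2\varepsilon_F)$. The expected cost plus change in $h$ is at most $S$ for a service. By (2), it is at most $3S\delta$ for a wait at $q=0$. The policy does not depend on $F$, so Lemma 3(ii) gives $J^{\rm fix}\le9S$.

With $h=q^2/(2\varepsilon)$ instead, the service bound is $S\varepsilon_F/\varepsilon$ for whichever $F$ nature selects. This proves the last claim of the theorem.

*Rectangular lower bound.* If $\varepsilon>1/4$, then $G\le4S$ and the bound is already proved. The same is true if $G=S$. Otherwise, fix $y\in[S,G)$. Choose $F_1$ with $\varepsilon_{F_1}\le2\varepsilon$ and $F_2$ with $\mathbb E_{F_2}(\tau-y)_+^2>\varepsilon y$.

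Let nature use $F_1$ when $q>y$ and $F_2$ otherwise. Take $\psi(q)=\phi_B(q-y)/(8\varepsilon)$ and $g=y/8$.

For $q>y$, convexity bounds the left side of (9) below by $q/2-(q-y)/2\ge g$. For $1\le q\le y$, Jensen's inequality bounds it below by $\mathbb E_{F_2}\phi_B(\tau-y)/(8\varepsilon)$, which exceeds $g$ for large $B$. Letting $y\uparrow G$ gives $J^{\rm rec}\ge G/8$.

*Rectangular upper bound.* Put $y=2G$, $\theta=1/(4y)$ and $\bar q=\theta^{-1}\ln(1/\varepsilon)$. Then $\sup_F\mathbb E_F(\tau-y)_+^2\le\varepsilon y$, and $\varepsilon y\ge1$ by (2). Define $h$ by

$$h(0)=0,\qquad h'(0)=8y,\qquad h''(u)=2\min\{e^{\theta u},1/\varepsilon\}.$$

Then $h''\le\theta h'$ and $\varepsilon h'(q)\ge2(q-\bar q)_+$. Also, $h''(q+u)\le e\theta h'(q)$ for $u\le4y$. For $\xi=A-1$, Taylor's formula gives

$$h(q+\xi)-h(q)\le h'(q)\Big(\xi+\frac{e\theta}2\xi^2\Big)+\frac{(A-4y)_+^2}\varepsilon .$$

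Since $\mathbb E\xi=-\varepsilon_F$ and $\mathbb E\xi^2\le S\varepsilon_F$, the first term has mean at most $-\varepsilon_Fh'(q)/2\le-(q-\bar q)_+$.

For the second term, split $A=A_1+A_2$ at time $y$ of the sojourn. Then

$$\mathbb E(A_1-4y)_+^2\le2\,\mathbb Ee^{A_1-4y}\le2,\qquad\mathbb EA_2^2\le\varepsilon y+1.$$

Hence $\mathbb E(A-4y)_+^2\le8\varepsilon y$. The expected cost plus change in $h$ is therefore at most $\bar q+S+8y$ for each service.

For a wait at $q=0$ it is at most $Cy\delta$, because $h'(u)\le8ye^{\theta u}$. Lemma 3(ii), applied to the policy that serves whenever $q\ge1$, completes the proof. ∎

### C. Proof of Theorem 3

*Part (i).* If $L<1/\theta_0$, waiting forever suffices. Otherwise, the policy of Appendix A uses $O(s^2)$ values of $\theta$.

For each of them, run value iteration for (3), starting from a constant $U$ that is large enough to dominate the expression for $W$. Round upward, and replace $U(x)$ and its recorded action only when the value decreases. By monotonicity, the recorded actions always satisfy the inequality required for a frame. The contraction modulus is at most $e^{-\theta_0\delta}$, so polynomial time and precision suffice to reach $U\le U_\theta+\theta s$.

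If the computed functions violate (6), Lemma 1 shows that $J^{\rm kn}>s$. If they satisfy (6), the proof of Theorem 1 applies to them.

*Part (ii).* We reduce from monotone satisfiability, in which each clause has only positive or only negative literals. This problem is NP-complete [19]. Given $m$ clauses, choose $s\ge m$ above a sufficiently large constant, and put $K=s^4$. A *stall* adds time $K$ to a sojourn.

The cognitive states are a hub $o$, a state $o'$, and one state for each variable. Waiting leaves the cognitive state unchanged. The hub has one action with $d=0$ for each clause. Its uncertainty set contains one distribution for each variable of that clause, and we call the variable selected by nature the *pointer*.

- A positive clause takes time $1/4$. It leads to its pointer with probability $1/s$, and to $o'$ otherwise.
- A negative clause takes time $1/4$, plus a stall with probability $s/K^2$. It leads to its pointer.

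Every other state has one serving action, which returns to the hub. At $o'$ it takes time $3/4-1/s$. At a variable, nature has two choices.

- *False:* the time is $3/4-1/s$.
- *True:* the time is $1/4$, plus a stall with probability $s^2/K^2$.

An operator is thus a truth assignment together with pointers. The total duration of a clause action and the following service has these moments.

| Clause | Pointer | Mean | Second moment |
|---|---|---|---|
| positive | true | in $[1-2/s,1]$ | in $[s,Cs]$ |
| negative | false | in $[1-2/s,1]$ | in $[s,Cs]$ |
| positive | false | $1-1/s$ | at most $1$ |
| negative | true | at most $3/4$ | at most $Cs^2$ |

*Satisfiable formulas.* Choose a satisfying assignment, and let each clause point to a variable that satisfies it. Only the first two rows occur. Apply Lemma 4 to these durations with $\bar\varepsilon=2/s$ and $\bar v=s$, so that $g=s^2/32$. Set $h(q,o)=\psi(q)+gq$. For $x\ne o$, set

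$$h(q,x)=\mathbb E[q\tau+\tau^2/2+h(q+A-1,o)-g\tau],$$

where $\tau$ is the service time at $x$.

Serving actions satisfy (8) with equality. For clause actions, (8) is exactly (9) for the total duration. Waits satisfy (8) because $h(q,x)-gq$ is nondecreasing in $q$. Lemma 3(i) gives $J^{\rm kn}\ge s^2/32$.

*Unsatisfiable formulas.* For $\alpha>1/s$, waiting forever costs at most $Cs$. For $\alpha\le1/s$, we give a two-stage policy that does not know the operator.

In the first stage, reach the hub and try each negative clause once, waiting whenever the queue is empty. The service time reveals the value of the pointer. Stop as soon as a true pointer is found.

This stage has at most $m+1$ services, at most two of which are at true variables. Its number of stalls is dominated by a sum of independent Bernoulli variables with total mean at most $3s^2/K^2$. Its duration $\Lambda$ therefore satisfies $\mathbb E\Lambda^2\le Cs^2$. Since $\mathbb EN_\Lambda^2\le2\mathbb E\Lambda^2+2\mathbb E\Lambda$, the stage contributes at most $\alpha\,\mathbb E[\Lambda N_\Lambda]\le Cs$ to (1).

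Leave the tasks present at time $\Lambda$ unserved forever. Their expected number is at most $Cs$. Each adds at most $C$ to (1), because all sojourns last at least $1/4$ and have mean at most $1$. In the second stage, let $q$ count only later tasks, and wait when $q=0$. There are two cases.

*No true pointer was found.* Setting the observed pointers false and all other variables true satisfies every negative clause. Some positive clause must then fail, so all its variables are known to be false. Use that clause forever. Each round lasts $1-1/s$, and Lemma 3(ii) with $h=sq^2/2$ bounds the cost by $Cs$.

*A true pointer was found.* Take

$$h=\min\{h_1,h_2\},\qquad h_1(q)=sq^2,\qquad h_2(q)=4q^2+K^2.$$

When $h_1(q)\le h_2(q)$, we have $q\le K$. Use any positive clause, which exists because the formula is unsatisfiable. The round stalls with probability at most $s/K^2$, and otherwise lasts at most $1-1/s$. Bounding $h(q')$ by $h_2$ after a stall and by $h_1$ otherwise gives

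$$\mathbb Eh(q')\le s\big(q^2-2q/s+1\big)+\frac s{K^2}\,CK^2\le h(q)-2q+Cs.$$

The expected cost of this round is at most $q+Cs$.

When $h_2(q)<h_1(q)$, we have $q>K/\sqrt s>s^3$. Use the negative clause with the true pointer. The expected change in $h$ is at most that in $h_2$, which is at most $-2q+Cs^2$. The expected cost is at most $q+Cs^2$, so their sum is negative for large $s$.

A wait at $q=0$ contributes at most $Cs\delta$. Lemma 3(ii) again bounds the cost of the second stage by $Cs$. Hence $J^{\rm fix}\le Cs$. ∎
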